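\documentclass[a4paper,10pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\norm}[1]{\left\|{#1}\right\|}

\title{An exact space-time relaxation for $L^1$ optimal control problems with measurable data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the relaxation of nonlinear, nonconvex, $L^1$-coercive optimal control problems whose data are only measurable in time and in the control, and which need not have recession functions. The relaxed problem has a minimizer, it has the same infimum as the original problem, and its admissible elements are exactly the limits of ordinary controls. Its vertical parts obey two rules: a direction is available if and only if certain one-sided integrals diverge, and within a jump the directions available from the left must be used before those available from the right. Existence and exactness are also proved for semilinear evolution equations in Banach spaces.
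\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
 \text{Minimize } & \F(u) := \int_0^T f(t,y(t),u(t))\, dt + g(y(T))\\
 \text{where } & \dot{y}(t) = A(t,y(t),u(t)) \text{ for a.e. } t\in[0,T],\qquad y(0) = y_0,
\end{aligned}
\end{equation}
when the energy bounds no more than an $L^1$-norm of $u$. Minimizing sequences may then oscillate and concentrate. Kampschulte \cite{Kam} treats both effects by following the graph of $y$ as a curve $(\tilde t,\tilde y)$ in space-time. He writes $u=\tilde u/\tilde v$ with bounded $(\tilde v,\tilde u)$, replaces $A$ and $f$ by
\[\tilde A=\tilde v A(\tilde t,\tilde y,\tilde u/\tilde v),\qquad \tilde f=\tilde v f(\tilde t,\tilde y,\tilde u/\tilde v),\]
and admits Young measures in $(\tilde v,\tilde u)$. His main theorem \cite[Section 4.2]{Kam} asserts that this relaxed problem has a minimizer. It assumes that the data are continuous in $t$ and that the recession functions, i.e.\ the limits of $\tilde A$ and $\tilde f$ as $\tilde v\searrow0$, exist.

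These two assumptions enter the very definition of the relaxed problem, since on a vertical part of the curve the data are evaluated at a single instant and at an infinite control. We remove both. For data that are merely measurable in $(t,u)$ we give an explicit relaxed problem, prove that it has a minimizer, and prove that it is exactly the closure of \eqref{eq:problem} (Theorem \ref{thm:main}). We then extend existence and exactness to evolution equations (Theorem \ref{thm:banach}), for which \cite{Kam} works out one linear example.

\subsection{Two examples: Finding the vertical parts}

The obvious candidates for the vertical directions at a time $t$ are the recession directions at $t$, or else all limits of the normalized data as $t'\to t$ and $\abs u\to\infty$. Both can be wrong, even for continuous data.

\begin{example}[The size of the controls matters]\label{ex:size}
Fix $\kappa>0$ and a smooth $\chi:\R\to[0,1]$ with support in $[\frac12,2]$ and $\chi(1)=1$. Consider
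\[\F(u)=\int_0^1\abs u dt+2\abs{y(1)-1},\qquad \dot y=A(t,u):=\frac{u\,\chi(t^\kappa\abs u)}{1+t},\qquad y(0)=0.\]
Since $\abs{A(t,u)}<\abs u$ for $u\ne0$, every control has $\F(u)>1$.

Let $\kappa\geq1$. For each $\delta\in(0,1)$ there is $\delta'>0$ with $\int_{\delta'}^\delta t^{-\kappa}dt=1$, and the controls $t^{-\kappa}1_{(\delta',\delta)}$ show that $\inf\F=1$. The states jump from $0$ to $1$ at $t=0$ in the limit. However, the recession function of $A$ vanishes for every $t$. Hence $|\tilde A|<\abs{\tilde u}$ whenever $\tilde u\neq0$, and every Young measure in $(\tilde v,\tilde u)$ still has energy greater than $1$. The relaxed problem of \cite{Kam} thus has no minimizer.\footnote{The example satisfies conditions 1--3 of \cite{Kam} as they are stated. The existence theorem there should be read with the additional hypothesis that $\tilde A$ and $\tilde f$ are jointly continuous up to $\tilde v=0$.}

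Now let $\kappa<1$. We have $\abs{\dot y}\leq 2t^{-\kappa}$, so there is $\delta\in(0,1)$ with $\int_0^\delta\abs{\dot y}dt\leq\frac12$ for all controls. With $\eta=\abs{y(1)}$, the inequality $\abs u\ge(1+t)\abs{\dot y}$ gives
\[\F(u)\geq \eta+\delta(\eta-\tfrac12)^++2\abs{\eta-1}\geq1+\tfrac\delta2.\]
Yet $A/\abs u\to1$ along $u=t^{-\kappa}$, $t\to0$, just as before. Admitting this limit as a vertical direction would lower the infimum to $1$.
\end{example}

\begin{example}[The order matters]\label{ex:order}
Consider, with $y(0)=0\in\R^2$,
\[\F(u)=\int_0^2(1+\abs{t-1})\abs u dt+3\abs{y_2(2)-1},\qquad
\dot y=\begin{cases}(u,0)&\text{for }t<1,\\(0,y_1u)&\text{for }t>1.\end{cases}\]
With $p=\int_0^1u\,dt$ and $q=\int_1^2u\,dt$ we have $\F(u)\geq\abs p+\abs q+3\abs{pq-1}\geq2$. The value $2$ is approached by two unit pulses, one just before and one just after $t=1$. So the optimal jump follows first the field $(1,0)$ and then the field $(0,y_1)$.

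Now exchange the two cases in the ODE. The same fields accumulate at $t=1$, but $y_2\equiv0$ for every control and the infimum is $3$. The previous jump must therefore be forbidden.
\end{example}

The first example calls for a non-integrability condition, and the second for splitting each instant into a left and a right half. We will show that nothing else is needed, however irregular the data are.

\subsection{Earlier work}

Reparametrizing time to resolve impulses goes back to Rishel \cite{Ris} and Warga \cite{War65}, and was developed into the theory of graph completions by Bressan and Rampazzo \cite{BR}. See \cite{War72,MR} for book treatments, \cite{GS} for existence in convex control-affine problems of linear growth, and \cite{LM} for nonlinear dependence on the control with a continuous recession function. A second approach, due to Kru\v z\'ik and Roub\'i\v cek \cite{KR}, uses DiPerna--Majda measures. It allows general compactifications of the control space and thereby avoids radial limits. Henrion, Kru\v z\'ik and Weisser \cite{HKW} extend it to concentrations that interact with jumps of the state. They require the normalized data to be jointly continuous in time, state and compactified control \cite[Assumption 4.1]{HKW}, which excludes both examples above.

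Discontinuous time dependence has been treated under linear or convex structure. Bouchitt\'e and Valadier \cite{BV} relax convex, state-independent integral functionals with measurable integrands by duality, and an integrability condition already determines the singular part of their formula. See \cite{PP} for convex problems of Bolza. Chentsov uses finitely additive measures for linear systems with discontinuous coefficients of the control, see \cite{CS}. Linear parabolic equations with controls that are measures in time are studied for instance in \cite{GL}.

We take the time change, the use of a compactification adapted to the data, and chattering from this literature. What is new, to our knowledge, is the description of the closure for nonlinear, state-dependent, nonconvex problems with measurable data, and its extension to evolution equations.

\subsection{Outline}

Section \ref{sec:young} defines the relaxed controls and shows that they are exactly the limits of ordinary ones. This is the main work, and the state equation plays no role in it. Section \ref{sec:relaxed} adds the ODE and the energy, proves the main theorem and compares it with \cite{Kam}. Section \ref{sec:banach} treats Banach spaces.

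\subsection{Notation}

As in \cite{Kam}, a tilde marks functions of the curve parameter $s$, and a prime denotes $d/ds$. Finite measures converge if their integrals of bounded continuous functions do. For nonnegative measures on a compact metric space this convergence is metrized by
\[\norm\lambda_*:=\sup\Big\{\int\psi\,d\lambda:\ \abs\psi\leq1,\ \operatorname{Lip}\psi\leq1\Big\}.\]
By \emph{measurable selection} we mean the following consequence of the theorems of Jankov--von Neumann and Lusin \cite[18.1, 21.10]{Kec}. If $U$ is Polish and $Q\subset[0,T]\times U$ is Borel, then the projection of $Q$ to $[0,T]$ is Lebesgue measurable, and there is a Borel map $u$ with $(t,u(t))\in Q$ for almost every $t$ in this projection.

\subsection{The setting and standing assumptions}

Let $U$ be a Polish space, $D\subset[0,T]\times U$ a Borel set and $w:D\to[1,\infty)$ a Borel weight. The model case is $D=[0,T]\times\R^m$ with $w=1+\abs u$. A \emph{control} is a Borel map $u:[0,T]\to U$ with $(t,u(t))\in D$ almost everywhere and finite \emph{length}
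\[S_u:=\int_0^Tw(t,u(t))\,dt.\]

\begin{definition}[Standing assumptions]\label{def:ass}
We always assume conditions 1--3 below. Condition 4 is used only where stated.
\begin{enumerate}
\item For each $y\in\R^n$, the maps $A(\cdot,y,\cdot):D\to\R^n$ and $f(\cdot,y,\cdot):D\to\R$ are Borel. There is at least one control $u_0$.
\item There is $C$ with $\abs{A(t,y,u)}\leq C(1+\abs y)w(t,u)$, and for each $R$ there is $L_R$ with
\[\abs{A(t,y,u)-A(t,\hat y,u)}\leq L_R\abs{y-\hat y}w(t,u)\quad\text{for }\abs y,\abs{\hat y}\leq R.\]
\item The function $g$ is continuous. For each $R$ there are a constant $C_R$ and a modulus of continuity $\omega_R$ such that, for $\abs y,\abs{\hat y}\leq R$,
\[\abs{f(t,y,u)}\leq C_Rw(t,u),\qquad\abs{f(t,y,u)-f(t,\hat y,u)}\leq\omega_R(\abs{y-\hat y})w(t,u).\]
\item (Coercivity) The length $S_u$ is bounded on each sublevel set of $\F$.
\end{enumerate}
\end{definition}

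Condition 4 holds for example if $g$ is bounded below and $f\geq cw-\beta(t)$ with $c>0$ and $\beta\in L^1$.

\begin{remark}[On the assumptions of \cite{Kam}]
In \cite{Kam}, $\abs A\leq C(1+\abs u)$, the Lipschitz constant of $A$ in $y$ is independent of $u$, the integrand $f\geq c(\abs u-1)$ is equicontinuous in $(t,y)$, and $g$ is continuous and bounded below. Borel data of this kind with $\inf\F<\infty$ satisfy conditions 1--4 with
\[D=\{(t,u):f(t,y_0,u)<\infty\},\qquad w=1+\abs u+\abs{f(t,y_0,u)}.\]
For condition 4, note that a bound on $\F$ bounds $\int\abs udt$ and $\int\abs{f(t,y,u)}dt$. It therefore bounds $y$, and by equicontinuity also $\int\abs{f(t,y_0,u)}dt$.
\end{remark}

\section{Ordered space-time Young measures}\label{sec:young}

\subsection{Regular and vertical actions}

To a pair $(t,u)\in D$ we assign the speed of time, the vector field and the running cost that it produces per unit length:
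\[E(t,u):=\frac{1}{w(t,u)}\big(1,A(t,\cdot,u),f(t,\cdot,u)\big)\in[0,1]\times C(\R^n;\R^n)\times C(\R^n).\]
Let $K$ be the closure of $E(D)$ under locally uniform convergence. By the Arzel\`a--Ascoli theorem $K$ is compact and metrizable, and we fix a metric and a countable base $\mathcal O$. We call the elements $e=(v,a,\varphi)$ of $K$ \emph{actions}. They satisfy the bounds in conditions 2 and 3 with $w$ replaced by $1$. Since point evaluations generate the Borel sets of $K$, the map $E$ is Borel.

In this section we use only that a control exists, that $K$ is compact and metric, that $E:D\to K$ is Borel, and that $v:K\to[0,1]$ is continuous with $v\circ E=1/w$.

\begin{definition}[Regular and vertical actions]\label{def:actions}
For open $O\subset K$ and $t\in\R$ put
\[W_O(t):=\sup\{w(t,u):(t,u)\in D,\ E(t,u)\in O\}\in[0,\infty],\]
where $\sup\emptyset=0$. For $t\in[0,T]$, the regular, left vertical and right vertical actions are
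\begin{align*}
G(t)&:=\overline{\{E(t,u):(t,u)\in D\}}\cap\{v>0\},\\
V^-(t)&:=\Big\{e\in K:\int_{t-\delta}^tW_O\,dr=\infty\text{ for all open }O\ni e\text{ and all }\delta>0\Big\},\\
V^+(t)&:=\Big\{e\in K:\int_t^{t+\delta}W_O\,dr=\infty\text{ for all open }O\ni e\text{ and all }\delta>0\Big\}.
\end{align*}
We write $V(t):=V^-(t)\cup V^+(t)$.
\end{definition}

The function $W_O$ is Lebesgue measurable, as its superlevel sets are projections of Borel sets, and it increases with $O$. Note that $V^-(0)=V^+(T)=\emptyset$, and that
\begin{equation}\label{eq:notG}
\{(t,e):e\notin G(t)\}=\{v=0\}\cup\bigcup_{O\in\mathcal O}\{W_O=0\}\times O.
\end{equation}

\begin{lemma}[Properties of the vertical sets]\label{lem:V}
The sets $V^\pm(t)$ are closed subsets of $\{v=0\}$. If $e\notin V(t)$, there is $O\in\mathcal O$ containing $e$ such that $W_O$ is integrable near $t$. Moreover, $V^-(t)=V^+(t)$ for all but countably many $t$.
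\end{lemma}

\begin{proof}
The complements of $V^\pm(t)$ are open by definition. If $v(e)>0$, then $W_O\leq2/v(e)$ for $O=\{v>v(e)/2\}$, so $e\notin V(t)$. For the second claim, intersect the two neighbourhoods witnessing $e\notin V^-(t)$ and $e\notin V^+(t)$.

For $O\in\mathcal O$ let $Z_O$ be the set of times having no neighbourhood on which $W_O$ is integrable. If $e\in V^+(t)\setminus V^-(t)$, there are $O\in\mathcal O$ and $\delta>0$ with $t\in Z_O$ and $(t-\delta,t)\cap Z_O=\emptyset$. A subset of $\R$ has only countably many points that are isolated from the left. The other side is symmetric.
\end{proof}

The last argument is the one behind W.\,H.~Young's theorem on left and right cluster sets \cite{You}.

\subsection{Admissible Young measures}

A \emph{Young measure of length $S$} is a measure $\mu=ds\otimes\mu_s$ on $[0,\infty)\times K$, where $\mu_s$ is a probability measure for $s\leq S$ and $\mu_s=0$ for $s>S$. Its time function is
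\[\tilde t(s):=\int_0^s\int_Kv\,d\mu_r\,dr.\]
A \emph{plateau} is a nondegenerate interval of the form $\{s\in[0,S]:\tilde t(s)=t\}$. There are at most countably many, and $\mu_s(\{v=0\})=1$ for almost every $s$ in a plateau.

A sequence of Young measures of bounded length has a subsequence converging to a Young measure. If $\mu^j\to\mu$, then $S_j\to S$, and for continuous $\psi$
\begin{equation}\label{eq:primitive}
\int_0^s\int_K\psi(r,e)\,d\mu^j_r\,dr\to\int_0^s\int_K\psi(r,e)\,d\mu_r\,dr\quad\text{uniformly in }s.
\end{equation}
Indeed, $\mu(\{s\}\times K)=0$ gives pointwise convergence, and the functions are equi-Lipschitz. In particular $\tilde t_j\to\tilde t$ uniformly.

For a control $u$ let $\ell_u(t):=\int_0^tw(r,u(r))\,dr$. The \emph{associated Young measure} $\mu^u$ has length $S_u$ and is given by $\mu^u_{\ell_u(t)}:=\delta_{E(t,u(t))}$. By the substitution $s=\ell_u(t)$, its time function is $\ell_u^{-1}$ on $[0,S_u]$, and for Borel $B\subset[0,T]$
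\begin{equation}\label{eq:lambda}
\lambda_u(B):=\int_{\ell_u(B)}\mu^u_s\,ds=\int_B\delta_{E(t,u(t))}\,w(t,u(t))\,dt.
\end{equation}
This is a measure on $K$. For every open $O$ it satisfies
\begin{equation}\label{eq:budget}
\lambda_u(B)(O)\leq\int_BW_O\,dt.
\end{equation}

\begin{definition}[Admissible Young measures]\label{def:adm}
A Young measure $\mu$ of length $S$ is \emph{admissible} if $\tilde t(S)=T$ and the following hold.
\begin{enumerate}
\item[(a)] For almost every $s\in[0,S]$, the measure $\mu_s$ is concentrated on $G(\tilde t(s))\cup V(\tilde t(s))$.
\item[(b)] Each plateau $[s_-,s_+]$, with time $t$, contains a point $s_*$ such that $\mu_s$ is concentrated on $V^-(t)$ for almost every $s\in(s_-,s_*)$ and on $V^+(t)$ for almost every $s\in(s_*,s_+)$.
\end{enumerate}
\end{definition}

Vertical actions may also occur outside the plateaus. There they describe concentrations that are spread out in time, for instance over a Cantor set.

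When $\tilde t(S)=T$, we let $\m$ be the image of $\mu$ under $(s,e)\mapsto(\tilde t(s),e)$. Since $\tilde t'=\int v\,d\mu_s$, the first marginal of $v\m$ is Lebesgue measure on $[0,T]$.

\begin{proposition}[Limits of controls are admissible]\label{prop:nec}
If $u_j$ are controls and $\mu^{u_j}\to\mu$, then $\mu$ is admissible.
\end{proposition}

\begin{proof}
The uniform convergence of $\tilde t_j$ gives $\tilde t(S)=T$ and $\m_j\to\m$.

\emph{Regular part.} Let $O\in\mathcal O$ and let $B$ be a Borel subset of $\{W_O=0\}\cap[0,T]$ of full measure in that set. Choose a continuous $\psi:K\to[0,1]$ that is positive exactly on $O$. By \eqref{eq:budget}, $\int1_B\psi v\,d\m_j=0$. Replacing $1_B$ by a continuous function $h$ changes this integral by at most $\norm{1_B-h}_{L^1}$, and the same is true for $\m$, because of the common first marginal. Hence $\int1_B\psi v\,d\m=0$. By \eqref{eq:notG}, $\m$-almost every $(t,e)$ with $v(e)>0$ has $e\in G(t)$.

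\emph{Vertical part.} Let $O\in\mathcal O$ and let $I$ be an open interval with rational endpoints on which $W_O$ is integrable. If $E(t,u)\in O\cap\{v<\eta\}$, then $W_O(t)\geq w(t,u)>1/\eta$. Lower semicontinuity of mass on open sets therefore gives
\[\m\big(I\times(O\cap\{v=0\})\big)\leq\liminf_{j\to\infty}\m_j\big(I\times(O\cap\{v<\eta\})\big)\leq\int_{I\cap\{W_O>1/\eta\}}W_O\,dt.\]
The right hand side tends to $0$ with $\eta$. By Lemma \ref{lem:V}, these countably many sets $I\times O$ cover all $(t,e)$ with $e\notin V(t)$. This proves (a).

\emph{Order.} Fix a plateau $[s_-,s_+]$ with time $t$. Along a subsequence, $\ell_{u_j}(t)\to s_*\in[0,S]$. Then $\tilde t(s_*)=t$, so $s_*$ lies in the plateau. Let $O\in\mathcal O$ be such that $W_O$ is integrable on a left neighbourhood of $t$, and let $s_-<s'<s_*$ and $\eta>0$. For large $j$, the function $\tilde t_j$ maps $(s_-,s')$ into $(t-\eta,t)$. So by \eqref{eq:budget},
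\[\mu\big((s_-,s')\times O\big)\leq\liminf_{j\to\infty}\mu^{u_j}\big((s_-,s')\times O\big)\leq\int_{t-\eta}^tW_O\,dr.\]
Letting $\eta\to0$ and $s'\to s_*$ gives $\mu((s_-,s_*)\times O)=0$. Such sets $O$ cover $K\setminus V^-(t)$. The argument on $(s_*,s_+)$ is symmetric, and (b) follows.
\end{proof}

\subsection{Recovery sequences}

Throughout this subsection $\mu$ is admissible and has length $S$. For $N\in\N$ put
\[s_i:=iS/N,\qquad t_i:=\tilde t(s_i),\qquad\lambda_i:=\int_{s_{i-1}}^{s_i}\mu_s\,ds.\]
We call a control $u$ an \emph{$N$-approximation} of $\mu$ if there are closed, possibly degenerate, intervals $J_1,\dots,J_N\subset[0,T]$ with $\max J_i\leq\min J_{i+1}$ and
\begin{equation}\label{eq:Napprox}
\int_{[0,T]\setminus\bigcup_iJ_i}w(t,u(t))\,dt+\sum_{i=1}^N\norm{\lambda_u(J_i)-\lambda_i}_*\leq\frac1N.
\end{equation}

\begin{lemma}[A criterion for convergence]\label{lem:crit}
If $u^N$ is an $N$-approximation for each $N$, then the endpoints of $\ell_{u^N}(J_i)$ are within $1/N$ of $s_{i-1}$ and $s_i$, respectively, and $\mu^{u^N}\to\mu$.
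\end{lemma}

\begin{proof}
The norm $\norm\cdot_*$ controls total masses. So \eqref{eq:Napprox} gives the first claim and $S_{u^N}\leq S+1$. Let $\psi(s,e)$ be bounded by $1$ and $1$-Lipschitz in each variable. Replacing it by $\psi(s_i,e)$ on the $i$-th piece of either measure yields
\[\abs{\int\psi\,d\mu^{u^N}-\int\psi\,d\mu}\leq\frac{1+(S+1)^2+S^2}{N}.\qedhere\]
\end{proof}

We approximate the parts of $\lambda_i$ on $\{v>0\}$ and on $\{v=0\}$ separately.

\begin{lemma}[Chattering]\label{lem:chatter}
For every $N$ and $\varepsilon>0$ there is a control $\bar u$ such that
\[\norm{\lambda_{\bar u}([t_{i-1},t_i])-\lambda_i|_{\{v>0\}}}_*\leq\varepsilon\quad\text{for }i=1,\dots,N.\]
\end{lemma}

\begin{proof}
Disintegrate $v\m=dt\otimes\nu_t$. By (a) and \eqref{eq:notG}, $\nu_t$ is a probability measure concentrated on $G(t)$ for almost every $t$. As $v\mu$ vanishes over the plateaus,
\[\lambda_i|_{\{v>0\}}=\int_{t_{i-1}}^{t_i}\frac1v\,\nu_t\,dt.\]
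Let $\eta>0$. Split the compact set $\{v\geq\eta\}$ into finitely many Borel sets $K_l$, $l\geq1$, contained in open sets $O_l\subset\{v>\eta/2\}$. Take these so small that $\psi/v$ oscillates by at most $\eta$ on each $O_l$, for all $\psi$ in the definition of $\norm\cdot_*$. Put $K_0:=\{0<v<\eta\}$ and $p_l(t):=\nu_t(K_l)$. Then $\sum_{l\geq0}p_l=1$ and $\int_0^Tp_0\,dt\leq\eta S$.

Let $l\geq1$. For almost every $t$ with $p_l(t)>0$, the set $O_l$ meets $G(t)$ and hence contains some $E(t,u)$. Measurable selection gives $u_l$ with $E(t,u_l(t))\in O_l$ almost everywhere on $\{p_l>0\}$.

Up to null sets, we can partition $[t_{i-1},t_i]$ into Borel sets $B_{i,l}\subset\{p_l>0\}$, $l\ge0$, with $\abs{B_{i,l}}=\int_{t_{i-1}}^{t_i}p_l\,dt$. To do so, first split the interval according to the value of the set $\{l:p_l(t)>0\}$, and then cut each resulting piece $Q$ into parts of measure $\int_Qp_l\,dt$.

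Let $\bar u:=u_l$ on $B_{i,l}$, where $u_0$ is the control from condition 1. This is a control, since $w<2/\eta$ on the parts with $l\geq1$. Using $w=1/(v\circ E)$ in \eqref{eq:lambda}, we see that the norm in question is at most
\[\eta T+\m(\{0<v<\eta\})+\sup_{\abs B\leq\eta S}\int_Bw(t,u_0(t))\,dt.\]
This tends to $0$ with $\eta$.
\end{proof}

The next lemma realizes any amount of a vertical action close to $t$, while leaving room for further pulses even closer to $t$.

\begin{lemma}[Pulses]\label{lem:pulse}
Let $e\in V^+(t)$, let $O\ni e$ be open and let $\alpha,\delta>0$. There are a Borel set $B\subset[0,T]$ with $\overline B\subset(t,t+\delta)$ and a Borel map $u:B\to U$ with graph in $D$ such that
\[E(r,u(r))\in O\text{ for }r\in B,\qquad\int_Bw(r,u(r))\,dr=\alpha.\]
The same holds for $e\in V^-(t)$ with the interval $(t-\delta,t)$.
\end{lemma}

\begin{proof}
By monotone convergence there are a compact interval $I\subset(t,t+\delta)$ and $R<\infty$ with $\int_I\min(W_O,R)\,dr>2\alpha$. Let $h$ be a Borel representative of $\min(W_O,R)$. Measurable selection gives $u$ with $E(r,u(r))\in O$ and $w(r,u(r))>h(r)/2$ on a Borel set $B'$ of full measure in $I\cap\{h>0\}$. Thus $\int_{B'}w(r,u(r))\,dr>\alpha$. After restricting to a suitable sublevel set of $w(\cdot,u(\cdot))$, this integral is finite and still exceeds $\alpha$. Intersecting with a suitable half-line gives $B$.
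\end{proof}

\begin{theorem}[Closure of the controls]\label{thm:closure}
A Young measure $\mu$ is admissible if and only if $\mu^{u_j}\to\mu$ for some sequence of controls $u_j$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:nec} and Lemma \ref{lem:crit}, it suffices to construct an $N$-approximation of an admissible $\mu$ for each $N$. Let $\varepsilon:=1/(4N^2)$ and take $\bar u$ from Lemma \ref{lem:chatter}.

\emph{Step 1: An ordered list of vertical actions.} Put $\sigma(s):=-$ if $s$ lies in a plateau and $s<s_*$, and $\sigma(s):=+$ otherwise. By Lemma \ref{lem:V}, only countably many $s$ outside the plateaus have $V^-(\tilde t(s))\neq V^+(\tilde t(s))$. So (a) and (b) show that $\mu_s|_{\{v=0\}}$ is concentrated on $V^{\sigma(s)}(\tilde t(s))$ for almost every $s$. Consequently $\lambda_i|_{\{v=0\}}$ is concentrated on the closure of
\[\bigcup_{s_{i-1}<s<s_i}V^{\sigma(s)}(\tilde t(s)),\]
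and can be approximated by measures with finite support in this union.

We thus find finitely many parameters $r_1\leq r_2\leq\dots$, masses $\alpha_k>0$ and actions $e_k\in V^{\sigma(r_k)}(\tau_k)$, where $\tau_k:=\tilde t(r_k)$, such that the groups $\Gamma_i:=\{k:s_{i-1}<r_k<s_i\}$ contain all indices and
\[\Big\|\lambda_i|_{\{v=0\}}-\sum_{k\in\Gamma_i}\alpha_k\delta_{e_k}\Big\|_*\leq\varepsilon.\]
The times $\tau_k$ are nondecreasing. Among indices with the same time, those with sign $-$ come first.

\emph{Step 2: Placing the pulses.} Let $O_k$ be the open ball around $e_k$ of radius $\varepsilon/(1+\sum_l\alpha_l)$. Let $\delta>0$ be less than half the distance between any two distinct $\tau_k$. By Lemma \ref{lem:pulse} we choose pulses for $(e_k,O_k,\alpha_k)$ on sets $B_k$ within distance $\delta$ of $\tau_k$, as follows.

At a given time $\tau$, we place the pulses with sign $-$ in increasing order of $k$, each strictly between the previous one and $\tau$. We place those with sign $+$ in decreasing order of $k$, each strictly between $\tau$ and the previous one. Then $\sup B_k<\inf B_{k+1}$ for all $k$. Let $u$ equal the $k$-th pulse on $B_k$ and $\bar u$ elsewhere. This is a control.

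\emph{Step 3: The intervals.} For $0\leq i\leq N$, let $\underline\theta_i$ be the supremum of the union of the $B_k$ in groups up to $i$, or $0$ if there are none. Let $\overline\theta_i$ be the infimum of the union of the remaining $B_k$, or $T$ if there are none. Then
\[\underline\theta_i\leq\overline\theta_i,\qquad\underline\theta_i\leq t_i+\delta,\qquad\overline\theta_i\geq t_i-\delta.\]
Let $\theta_i$ be the point of $[\underline\theta_i,\overline\theta_i]$ nearest to $t_i$. Since $\underline\theta_i$, $\overline\theta_i$ and $t_i$ are nondecreasing in $i$, so is $\theta_i$. Also $\theta_0=0$, $\theta_N=T$ and $\abs{\theta_i-t_i}\leq\delta$.

The interval $J_i:=[\theta_{i-1},\theta_i]$ contains $B_k$ for $k\in\Gamma_i$ and meets the other $B_k$ in null sets. Hence
\[\lambda_u(J_i)=\sum_{k\in\Gamma_i}\lambda_u(B_k)+\lambda_{\bar u}\Big(J_i\setminus\bigcup_kB_k\Big).\]
The sum is within $\varepsilon$ of $\sum_{k\in\Gamma_i}\alpha_k\delta_{e_k}$. As $\delta\to0$, the last term tends to $\lambda_{\bar u}([t_{i-1},t_i])$ in total variation, because $\bar u$ and the list are fixed and $w(\cdot,\bar u(\cdot))$ is integrable. For small $\delta$ we obtain $\norm{\lambda_u(J_i)-\lambda_i}_*\leq4\varepsilon$ for all $i$, which gives \eqref{eq:Napprox}.
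\end{proof}

\section{The relaxed problem}\label{sec:relaxed}

\subsection{State equation and energy}

\begin{definition}[Relaxed problem]\label{def:relaxed}
The relaxation of \eqref{eq:problem} is
\begin{align*}
\text{Minimize }&\tilde\F(\mu):=\int_0^S\int_K\varphi(\tilde y(s))\,d\mu_s(v,a,\varphi)\,ds+g(\tilde y(S))\\
\text{where }&\tilde y'(s)=\int_Ka(\tilde y(s))\,d\mu_s(v,a,\varphi),\qquad\tilde y(0)=y_0,
\end{align*}
over all admissible Young measures $\mu$ of arbitrary finite length $S$.
\end{definition}

The right hand side of the ODE is measurable in $s$, and is locally Lipschitz and of linear growth in $\tilde y$, uniformly in $s$. So there is a unique solution. It is constant for $s\geq S$ and satisfies $1+\abs{\tilde y}\leq(1+\abs{y_0})\exp(CS)$. For a control $u$ with state $y$, the substitution $s=\ell_u(t)$ gives
\begin{equation}\label{eq:consistent}
\tilde y=y\circ\tilde t,\qquad\tilde\F(\mu^u)=\F(u).
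\end{equation}

\begin{lemma}[Continuity of states and energies]\label{lem:cont}
If $\mu^j\to\mu$, then $\tilde y_j\to\tilde y$ uniformly and $\tilde\F(\mu^j)\to\tilde\F(\mu)$.
\end{lemma}

\begin{proof}
The lengths are bounded, so all states lie in a ball of some radius $R$. We have
\[\abs{\tilde y_j(s)-\tilde y(s)}\leq L_R\int_0^s\abs{\tilde y_j-\tilde y}dr+\abs{\int_0^s\int_Ka(\tilde y(r))\,d(\mu^j_r-\mu_r)\,dr}.\]
The last term tends to $0$ uniformly by \eqref{eq:primitive}, and Gronwall's inequality gives the first claim. Replacing $\varphi(\tilde y_j(s))$ by $\varphi(\tilde y(s))$ changes $\tilde\F(\mu^j)$ by at most $S_j\,\omega_R(\norm{\tilde y_j-\tilde y}_\infty)$. The second claim now follows from \eqref{eq:primitive} and the continuity of $g$.
\end{proof}

\subsection{Existence and exactness}

\begin{theorem}[Exact relaxation for measurable data]\label{thm:main}
Assume conditions 1--3 of Definition \ref{def:ass}.
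\begin{enumerate}
\item[(i)] Every sequence of controls of bounded length has a subsequence such that, for some admissible $\mu$,
\begin{equation}\label{eq:conv}
\mu^{u_j}\to\mu,\qquad(\tilde t_j,\tilde y_j)\to(\tilde t,\tilde y)\text{ uniformly},\qquad\F(u_j)\to\tilde\F(\mu).
\end{equation}
\item[(ii)] For every admissible $\mu$ there are controls $u_j$ satisfying \eqref{eq:conv}.
\item[(iii)] We have $\inf\tilde\F=\inf\F$. The relaxed problem has a minimizer if and only if \eqref{eq:problem} has a minimizing sequence of bounded length.
\end{enumerate}
In particular, under condition 4 the relaxed problem has a minimizer, and its minimizers are exactly the limits of minimizing sequences of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Young measures of bounded length have convergent subsequences. So (i) and (ii) follow from Theorem \ref{thm:closure}, Lemma \ref{lem:cont} and \eqref{eq:consistent}.

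Each $\mu^u$ is admissible, being the limit of a constant sequence, so $\inf\tilde\F\leq\inf\F$. The reverse inequality follows from (ii). Applying (i) to a minimizing sequence of bounded length produces a minimizer. Applying (ii) to a minimizer produces a minimizing sequence whose lengths converge. Under condition 4 every minimizing sequence has bounded length.
\end{proof}

\begin{remark}[On constraints]
Assume condition 4, and require $(\tilde t(s),\tilde y(s))\in Q$ for all $s$ and $\tilde y(S)\in Q_T$, where $Q$ and $Q_T$ are closed. Let $F_\varepsilon$ be the infimum of $\F$ over the controls whose states violate these constraints by a distance of at most $\varepsilon$. By (ii), $\lim_{\varepsilon\searrow0}F_\varepsilon\leq\tilde\F(\mu)$ for each feasible $\mu$. If this limit is finite, then (i), applied to almost minimizers for $F_{1/j}$, gives a feasible $\mu$ attaining it. So a feasible constrained relaxed problem has a minimizer, with value $\lim_{\varepsilon\searrow0}F_\varepsilon$. We do not claim that this equals $F_0$, which can fail already for bounded controls \cite{War72}.
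\end{remark}

\subsection{Relation to recession functions}

The vertical sets are easy to compute when time enters through a measurable coefficient. Let
\[\Sigma:=\{(\tilde v,\tilde u)\in[0,1]\times\R^m:\max(\tilde v,\abs{\tilde u})=1\},\qquad\Sigma_0:=\Sigma\cap\{\tilde v=0\}.\]
Let $c$ be a Borel map from $[0,T]$ to a compact metric space $\Lambda$. Its right essential cluster set $\Lambda^+(t)$ consists of those $\gamma\in\Lambda$ for which the preimage of each neighbourhood of $\gamma$ meets each interval $(t,t+\delta)$ in positive measure. The left one, $\Lambda^-(t)$, is defined in the same way.

\begin{proposition}[Measurable coefficients]\label{prop:coeff}
Let $D=[0,T]\times\R^m$ and $w=\max(1,\abs u)$. Suppose that $E(t,u)=\Psi(c(t),1/w,u/w)$, where $\Psi$ is continuous on $\Lambda\times\Sigma$ and has first component $\tilde v$. Then
\[G(t)=\Psi\big(\{c(t)\}\times(\Sigma\setminus\Sigma_0)\big),\qquad V^\pm(t)=\Psi\big(\Lambda^\pm(t)\times\Sigma_0\big).\]
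\end{proposition}

\begin{proof}
The points $(1/w,u/w)$ fill $\Sigma\setminus\Sigma_0$, which is dense in the compact set $\Sigma$. This gives the first formula.

Let $e=\Psi(\gamma,\zeta)$ with $\gamma\in\Lambda^+(t)$ and $\zeta\in\Sigma_0$. Then $e\in K$, and for any open $O\ni e$ we have $W_O(r)=\infty$ whenever $c(r)$ is close enough to $\gamma$. Hence $e\in V^+(t)$.

Conversely, let $e\in K$ lie outside the compact set $\Psi(\Lambda^+(t)\times\Sigma_0)$, and choose $O\ni e$ whose closure misses this set. By compactness, $\Psi^{-1}(\overline O)$ misses $\Lambda'\times\{\tilde v<\eta\}$ for some open $\Lambda'\supset\Lambda^+(t)$ and some $\eta>0$. Since $\Lambda\setminus\Lambda'$ is compact, there is $\delta>0$ with $c(r)\in\Lambda'$ for almost every $r\in(t,t+\delta)\cap[0,T]$. There $W_O\leq1/\eta$, so $e\notin V^+(t)$. The left side is symmetric.
\end{proof}

\begin{remark}[On the continuous case]
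If $\tilde A$ and $\tilde f$ are jointly continuous up to $\tilde v=0$, take $c(t)=t$ and $\Psi=(\tilde v,\tilde A,\tilde f)$. Both vertical sets then consist of the recession actions, apart from $V^-(0)=V^+(T)=\emptyset$, and (b) adds nothing to (a). The continuous map $(t,\zeta)\mapsto(t,\Psi(t,\zeta))$ has a Borel right inverse on its compact image. So the admissible measures are the images of the Young measures on $\Sigma$ with $\tilde t(S)=T$, and Definition \ref{def:relaxed} is the fully relaxed problem of \cite{Kam} in normalized form.
\end{remark}

\begin{remark}[On the two examples]
In Example \ref{ex:size}, take $w=1+\abs u$ and a small neighbourhood $O$ of the action $(0,1,1)$. Then $t^{-\kappa}\leq W_O(t)\leq1+2t^{-\kappa}$ for small $t>0$. So this action belongs to $V^+(0)$ exactly when $\kappa\geq1$. In Example \ref{ex:order}, Proposition \ref{prop:coeff} applies with $c(t)=(t,1_{\{t>1\}})$. It places the fields $\pm(1,0)$ in $V^-(1)$ and the fields $\pm(0,y_1)$ in $V^+(1)$. Exchanging the cases exchanges the two sets, and (b) then excludes the false jump.
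\end{remark}

\section{Evolution equations in Banach spaces}\label{sec:banach}

Let $X$ be a separable Banach space and $(P(t))_{t\geq0}$ a strongly continuous semigroup on $X$. We keep $\F$ and Definition \ref{def:ass}, with $X$ in place of $\R^n$, and take as state the mild solution
\[y(t)=P(t)y_0+\int_0^tP(t-r)A(r,y(r),u(r))\,dr.\]
Some compactness is now needed. We assume one of the following.
\begin{enumerate}
\item[(C1)] For each $y\in X$, the set $\{A(t,y,u)/w(t,u):(t,u)\in D\}$ is relatively compact.
\item[(C2)] The space $X$ is uniformly smooth, $g$ is weakly sequentially lower semicontinuous, and for all sequences $(t_j,u_j)\in D$ and $y_j\rightharpoonup y$,
\[\frac{A(t_j,y_j,u_j)-A(t_j,y,u_j)}{w(t_j,u_j)}\rightharpoonup0,\qquad\liminf_{j\to\infty}\frac{f(t_j,y_j,u_j)-f(t_j,y,u_j)}{w(t_j,u_j)}\geq0.\]
\item[(C3)] The operators $P(t)$, $t>0$, are compact, and (C2) holds with the displayed conditions required only when $w(t_j,u_j)\to\infty$.
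\end{enumerate}
Hilbert spaces and $L^p$ with $1<p<\infty$ are uniformly smooth. We use three standard facts about uniformly smooth spaces. They are reflexive; consequently the adjoint semigroup $P^*$ is strongly continuous; and $\Phi:=\norm\cdot^2$ has a Fr\'echet derivative that is uniformly continuous on bounded sets.

Let $K$ now be the closure of $E(D)$ under pointwise convergence, where the values $a(y)$ carry the weak topology. In all three cases $K$ is compact by Tychonoff's theorem, and its elements inherit the bounds of conditions 2 and 3. Countably many points $y$ and countably many functionals therefore suffice to separate its elements. So $K$ is metrizable, $E$ is Borel, and Section \ref{sec:young} applies without change.

We define $\tilde\F$ as before, with the state equation
\begin{equation}\label{eq:mild}
\tilde y(s)=P(\tilde t(s))y_0+\int_0^sP(\tilde t(s)-\tilde t(r))\int_Ka(\tilde y(r))\,d\mu_r\,dr.
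\end{equation}
The Bochner integrals exist by Pettis' theorem. Picard iteration and Gronwall's inequality show that \eqref{eq:mild} has a unique bounded measurable solution, which is continuous and bounded in terms of $S$. The identities \eqref{eq:consistent} remain valid.

Under (C2) or (C3), the sequences of Theorem \ref{thm:closure} give only weak convergence of the states, which is not enough for the energies to converge. We will obtain norm convergence by splicing different members of such a sequence. The estimate for this is that of the Banach--Saks theorem \cite{BS}. We cannot take averages as in that theorem, since they would destroy the order within a jump.

\begin{theorem}[Exact relaxation in Banach spaces]\label{thm:banach}
Assume conditions 1--3 and one of (C1), (C2), (C3).
\begin{enumerate}
\item[(i)] If $u_j$ are controls and $\mu^{u_j}\to\mu$, then $\mu$ is admissible, $\tilde y_j(s)\rightharpoonup\tilde y(s)$ for all $s$, and $\tilde\F(\mu)\leq\liminf_j\F(u_j)$.
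\item[(ii)] For every admissible $\mu$ there are controls satisfying \eqref{eq:conv}, with uniform convergence in the norm of $X$.
\item[(iii)] We have $\inf\tilde\F=\inf\F$. The relaxed problem has a minimizer if and only if there is a minimizing sequence of controls of bounded length. In particular it has one under condition 4.
\end{enumerate}
\end{theorem}

\begin{proof}
Admissibility in (i) is Proposition \ref{prop:nec}, and (iii) follows from (i) and (ii) as in Theorem \ref{thm:main}.

\emph{Step 1: A criterion for norm convergence, and the case (C1).} Let $\mu^j:=\mu^{u_j}\to\mu$, and let $\tilde y$ be the state of $\mu$. Put
\[z_j(s):=\int_0^sP(\tilde t_j(s)-\tilde t_j(r))\int_Ka(\tilde y(r))\,d\mu^j_r\,dr,\qquad z(s):=\tilde y(s)-P(\tilde t(s))y_0.\]
With $M:=\sup_{t\le T}\norm{P(t)}$ and a common bound $R$ for the states,
\[\norm{\tilde y_j(s)-\tilde y(s)}\leq\norm{P(\tilde t_j(s))y_0-P(\tilde t(s))y_0}+\norm{z_j(s)-z(s)}+ML_R\int_0^s\norm{\tilde y_j-\tilde y}dr.\]
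So if $z_j\to z$ uniformly, then \eqref{eq:conv} follows as in Lemma \ref{lem:cont}.

Under (C1), the map $(r,e)\mapsto a(\tilde y(r))$ is norm continuous with compact range. If $s^j\to s$, the functions $P((\tilde t_j(s^j)-\tilde t_j(r))^+)a(\tilde y(r))$ therefore converge uniformly to a norm continuous function of $(r,e)$. On a compact set, such a function is a uniform limit of continuous functions with finite-dimensional range. Thus \eqref{eq:primitive} gives $z_j(s^j)\to z(s)$, and so $z_j\to z$ uniformly. With Theorem \ref{thm:closure} this proves (i) and (ii). From now on we assume (C2) or (C3).

\emph{Step 2: Proof of (i).} For $r\leq s$ we have, uniformly in $j$,
\begin{equation}\label{eq:restart}
\tilde y_j(s)=P(\tilde t_j(s)-\tilde t_j(r))\tilde y_j(r)+O(s-r).
\end{equation}
Since $P^*$ is strongly continuous, the functions $\langle x^*,\tilde y_j\rangle$ are equicontinuous for each $x^*\in X^*$. Any subsequence therefore has a further subsequence, and a bounded weakly continuous curve $x$, such that $\tilde y_j(r_j)\rightharpoonup x(r)$ whenever $r_j\to r$.

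By Skorokhod's representation theorem there are random variables $(r_j,e_j)$ and $(r,e)$ with laws $\mu^j/S_j$ and $\mu/S$ such that $(r_j,e_j)\to(r,e)$ almost surely. Write $e_j=(v_j,a_j,\varphi_j)$ and $e=(v,a,\varphi)$, and note that $e_j\in E(D)$ almost surely. We claim that almost surely
\begin{equation}\label{eq:claim}
a_j(\tilde y_j(r_j))\rightharpoonup a(x(r)),\qquad\liminf_{j\to\infty}\varphi_j(\tilde y_j(r_j))\geq\varphi(x(r)).
\end{equation}
Convergence in $K$ gives $a_j(x(r))\rightharpoonup a(x(r))$ and $\varphi_j(x(r))\to\varphi(x(r))$. So the claim follows directly from (C2), and it follows from (C3) when $v=0$.

It remains to treat (C3) with $v>0$. Then almost surely $r>0$ and $r$ lies in no plateau. For any $r'<r$ we thus have $h:=\frac12(\tilde t(r)-\tilde t(r'))>0$. By \eqref{eq:restart}, for large $j$ the point $\tilde y_j(r_j)$ is within $O(r-r')$ of the relatively compact set $P(h)\{\norm\cdot\leq MR\}$. As $r'$ is arbitrary, the sequence $\tilde y_j(r_j)$ is totally bounded and converges to $x(r)$ in norm. Conditions 2 and 3 now give \eqref{eq:claim}.

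Tested with $x^*$, the integral term in \eqref{eq:mild} for $\mu^j$ equals
\[S_j\,\mathbb E\Big[1_{\{r_j<s\}}\big\langle P(\tilde t_j(s)-\tilde t_j(r_j))^*x^*,\,a_j(\tilde y_j(r_j))\big\rangle\Big].\]
By \eqref{eq:claim} and dominated convergence, $x$ solves \eqref{eq:mild} for $\mu$, so $x=\tilde y$. Fatou's lemma and the weak lower semicontinuity of $g$ give the energy inequality. Since the initial subsequence was arbitrary, (i) follows.

\emph{Step 3: Splicing.} Let $\mu$ be admissible and take controls $u_j$ with $\mu^{u_j}\to\mu$. Fix $N$, and let $s_i,t_i,\lambda_i$ be as in Section \ref{sec:young}. Put $\theta_i^j:=\tilde t_j(iS_j/N)$ and $J_i^j:=[\theta^j_{i-1},\theta^j_i]$. Then $\theta_i^j\to t_i$ and $\lambda_{u_j}(J^j_i)\to\lambda_i$ as $j\to\infty$. Passing to a subsequence, we may assume that each $(\theta_i^j)_j$ is monotone. Define
\[\xi_i^j:=\int_{J_i^j}P(\theta_i^j-t)A(t,\tilde y(s_i),u_j(t))\,dt,\qquad\xi_i:=\int_{s_{i-1}}^{s_i}P(t_i-\tilde t(r))\int_Ka(\tilde y(s_i))\,d\mu_r\,dr.\]
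By \eqref{eq:primitive} and the strong continuity of $P^*$, the errors $d_i^j:=\xi^j_i-\xi_i$ tend weakly to $0$ as $j\to\infty$. Also $\|P(\tau)d_i^j\|\leq C_1/N$ for $\tau\in[0,T]$, with $C_1$ independent of $i,j,N$.

We now choose indices $j_1,\dots,j_N$. For $1\le i<N$ we require $j_i<j_{i+1}$ if $(\theta_i^j)_j$ is nondecreasing, and $j_i>j_{i+1}$ otherwise. In both cases $\theta_i^{j_i}\leq\theta_i^{j_{i+1}}$, so the intervals $J_i:=J_i^{j_i}$ are in the right order and do not overlap. These requirements orient the edges of a path, which creates no cycle. We can therefore enumerate $\{1,\dots,N\}$ so that they all hold whenever each index is chosen larger than those before it.

Follow this enumeration. When it is the turn of $i$, let $\mathcal C$ be the set of all sums $\sum_{k\in I}P(\tau_k)d_k^{j_k}$, where $I$ is any subset of the positions already treated and $\tau_k\in[0,T]$. The set $\mathcal C$ is compact, and hence so is $\{P(\tau)^*\Phi'(x):x\in\mathcal C,\ \tau\in[0,T]\}$. Since $d_i^j\rightharpoonup0$, every sufficiently large $j_i$ satisfies
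\[\big|\langle\Phi'(x),P(\tau)d_i^{j_i}\rangle\big|\leq N^{-2}\quad\text{for all }x\in\mathcal C,\ \tau\in[0,T].\]
Let $\varrho$ be a nondecreasing modulus of continuity of $\Phi'$ on the ball of radius $C_1$. Within this ball, $\Phi(x+h)\leq\Phi(x)+\langle\Phi'(x),h\rangle+\norm h\varrho(\norm h)$. Adding terms in the order of the enumeration, we get
\begin{equation}\label{eq:BS}
\Big\|\sum_{i\in I}P(\tau_i)d_i^{j_i}\Big\|^2\leq\frac1N+C_1\varrho\Big(\frac{C_1}N\Big)\quad\text{for all }I\subset\{1,\dots,N\},\ \tau_i\in[0,T].
\end{equation}
Let $u^N:=u_{j_i}$ on $J_i$ and $u^N:=u_0$ in the gaps, and write $\theta_i:=\theta_i^{j_i}$. The gaps shrink to points as $\min_ij_i\to\infty$. So by taking the first chosen index large enough, we ensure that $u^N$ is an $N$-approximation of $\mu$ and that
\begin{equation}\label{eq:times}
\sum_{i\leq k}\norm{\big(P(\theta_k-\theta_i)-P(t_k-t_i)\big)\xi_i}\leq\frac1N\quad\text{for all }k.
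\end{equation}

\emph{Step 4: Proof of (ii).} By Lemma \ref{lem:crit}, $\mu^{u^N}\to\mu$. Let $z_N$ be the function from Step 1 for $u^N$. Put $b_0:=0$ and $b_k:=\ell_{u^N}(\theta_k)$, so that $\abs{b_k-s_k}\leq1/N$ and $b_N=S_{u^N}$. We discard the gaps, which contribute $O(1/N)$, and freeze $\tilde y$ at $\tilde y(s_i)$ on the $i$-th piece. As $\tilde y$ is uniformly continuous, this gives
\[z_N(b_k)=\sum_{i\leq k}P(\theta_k-\theta_i)\xi_i^{j_i}+o(1),\qquad z(s_k)=\sum_{i\leq k}P(t_k-t_i)\xi_i+o(1)\]
as $N\to\infty$, uniformly in $k$. By \eqref{eq:BS} and \eqref{eq:times}, $\max_k\norm{z_N(b_k)-z(s_k)}\to0$.

For $b_k\leq s\leq b_{k+1}$ we have $z_N(s)=P(h)z_N(b_k)+O(1/N)$ with $0\leq h\leq(S+2)/N$, and $z_N$ is constant beyond $b_N$. The function $z$ is uniformly continuous, and $P(h)$ tends to the identity uniformly on its compact range as $h\to0$. Hence $z_N\to z$ uniformly, and Step 1 gives (ii).
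\end{proof}

\begin{example}[A semilinear heat equation]
Let $X=L^2(\mathbb T^d)$, $u=(u_1,u_2)\in X\times\R$ and $w=1+\norm u$. For a given $y_f\in X$ consider
\begin{align*}
\text{Minimize }&\int_0^Tf_1(t,u)+f_2(t,y)\,dt+\norm{y(T)-y_f}^2\\
\text{where }&\partial_ty=\Delta y+h(t,y)+c_1(t,x)u_1+c_2(t)u_2\,y,\qquad y(0)=y_0,
\end{align*}
with Borel data. Assume that $c_1$, $c_2$ and $h(\cdot,0)$ are bounded and that the functions $h(t,\cdot):\R\to\R$ are uniformly Lipschitz. Assume also that $c\norm u\leq f_1\leq C(1+\norm u)$ with $c>0$, and that on bounded subsets of $X$ the functions $f_2(t,\cdot)\geq0$ are uniformly bounded and uniformly equicontinuous.

Conditions 1--4 hold and the heat semigroup is compact. If $w\to\infty$, the terms $h/w$ and $f_2/w$ tend to $0$ on bounded sets, and the only other term depending on $y$ is a bounded scalar multiple of $y$. So (C3) holds. By Theorem \ref{thm:banach}, the relaxed problem has a minimizer, and its state is the uniform $L^2$-limit of the reparametrized states of a minimizing sequence. The example in \cite[Section 5]{Kam} is the case $d=1$, $c_1=1$, $h=c_2=f_2=0$ and $f_1=\norm u$, posed on functions of mean zero.
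\end{example}

\end{document}
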